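\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks

\newcommand{\rma}{{\mathrm a}}
\newcommand{\rmc}{{\mathrm c}}
\newcommand{\rmd}{{\mathrm d}}
\newcommand{\rmi}{{\mathrm i}}
\newcommand{\rmT}{{\mathrm T}}
\newcommand{\Rset}{\mathbb R}
\newcommand{\Zset}{\mathbb Z}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\orb}{\mathcal O}
\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\fin}{\hfill$\Diamond$}
\newcommand{\pf}{\noindent{\em Proof.} }
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newenvironment{exmpl}{\begin{example}\upshape}{\end{example}}
\newtheorem{remark}{Remark}
\newenvironment{rem}{\begin{remark}\upshape}{\end{remark}}

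\title{\bf\Large
Infinite-Horizon Sparse Optimal Control with Eigenvalues on the Unit Circle:
Necessary and Sufficient Conditions for Solution through a Finite-Horizon Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Infinite-horizon minimization of the sum of the input $1$-norms is studied for a
stabilizable discrete-time linear plant with input bounds.
When no eigenvalue lies on the unit circle, a finite-horizon subproblem is known
to solve this problem. That assumption is dropped here.
It is shown that a long enough subproblem gives an optimal input whenever one exists,
and that, with a suitable terminal cost, it gives the infimum whenever that is finite.
The plants having an optimal input for every state of finite cost are characterized,
and so are those for which one horizon length serves all states of bounded cost.
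For the latter plants, an explicit horizon length of optimal order is given and a
receding-horizon scheme with a tie-breaking rule is shown to be optimal.
For a constant input bound and no eigenvalue on the unit circle,
the exact leading constant of the shortest horizon length is found.

\medskip\noindent
{\bf Keywords:} sparse control, optimal control, infinite horizon, unit-circle eigenvalue,
terminal cost, polyhedral cone.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The sum of the input $1$-norms measures fuel, and its minimization tends to keep the
actuators switched off \cite{NQN16}.
In the infinite horizon, an optimal input may even stop permanently after a finite time.
Behavior of this kind is classical in $\ell^1$ controller design \cite{DaP87} and
was studied for nonlinear plants in \cite{KKR17}.
For a continuous-time linear plant with no imaginary eigenvalue,
Agrachev and Kazandjian \cite[Theorem~3]{AgK24} reduced the infinite-horizon
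problem to a finite-horizon one.
Oishi, Iwata, and Nagahara \cite[Theorem~1]{OIN26} obtained such a reduction in
discrete time when no eigenvalue is on the unit circle.
Their horizon length is explicit and exceeds $n_\rma(\lceil\ol{V}\rceil+1)$,
where $n_\rma$ is the number of unstable eigenvalues and $\ol{V}$ is a bound on the cost.

Both theorems exclude integrators and undamped oscillators.
In \cite{OIN26}, such a plant is handled by a weight $\alpha^k$ with $\alpha>1$,
which moves the eigenvalues off the circle but changes the objective function.
Without the weight an optimum may not exist, as is seen from the
two-dimensional examples in \cite[Section~4]{AgK24}.
See \cite{Vid91,BeC25} for similar difficulties in $\ell^1$ controller design
and in minimum-energy control.

This paper determines how far Theorem~1 of \cite{OIN26} extends.
Only stabilizability is assumed at the outset. The results are the following.
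\begin{enumerate}[(1)]
\item
Whenever the infinite-horizon problem has an optimal input,
a long enough finite-horizon subproblem gives one.
Whenever its infimum is finite, attained or not,
a long enough subproblem with a terminal cost has the same value
(Theorem~\ref{thm:general}).

\item
An optimal input exists for every state of finite cost if and only if
two conditions on the plant hold (Theorem~\ref{thm:pointwise}).
The horizon length can be chosen from a cost bound alone
if and only if a third condition also holds (Theorem~\ref{thm:main}).
Given exact spectral data, the conditions can be checked in finitely many steps.
They hold for all plants of \cite{OIN26} and for many others.

\item
Under the three conditions, an explicit horizon length of optimal order is given.
It is linear in $\ol{V}$ for $\alpha=1$ and is $\log_\alpha\ol{V}+O(1)$ for $\alpha>1$.
For $\alpha=1$ and the plants of \cite{OIN26}, the leading constant is determined;
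for almost all of them the shortest length is asymptotic to $\ol{V}/m$,
where $m$ is the number of inputs (Theorem~\ref{thm:sharp}).

\item
Under the three conditions, the receding-horizon technique is optimal
if ties are broken in favor of the earliest stop (Theorem~\ref{thm:receding}).
\end{enumerate}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:finite}
introduces the subproblems.
Section~\ref{sec:solution} contains the main results.
Section~\ref{sec:test} explains how to check the conditions,
Section~\ref{sec:length} studies the shortest horizon length, and
Section~\ref{sec:receding} treats the receding-horizon technique.
Examples and a conclusion follow. The lemmas are proved in the appendices.

Several tools come from earlier work.
Sets controllable under a bound on the total impulse have been studied in, for example,
\cite{GoO06,IOSS22}.
The first test in Section~\ref{sec:test} iterates the eigenvector criterion for
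controllability with positive inputs \cite{Bra72,EvM77};
a related question for commuting matrices is decided in \cite{Don23}.
The second test concerns finite generation of a cone, which was studied for
a single input by Perron--Frobenius theory in \cite{BeF06}.
Counting the time intervals that contain a saturated input, and cancelling a tail
by a correction in an unsaturated interval, are ideas taken from \cite{OIN26}.

We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms and
$\|\cdot\|_1$ also for the induced matrix norm.
The sets $\conv S$ and $\cone S$ consist of the {\em finite} convex and nonnegative
combinations of elements of $S$; no closure is taken.
A column vector with blocks $y$ and $z$ is written $(y,z)$.
A time interval $[s,t)$ consists of integers.

\section{Considered Problem}
\label{sec:problem}
Let $(A,B)$ be a stabilizable pair of real matrices, let $b_1,\ldots,b_m$ be the
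columns of $B$, and let $\alpha\geq1$. Our problem is
\begin{alignat*}{2}
P:\ \ &\text{minimize}\ \ &&J(u)=\sum_{k=0}^\infty\|u(k)\|_1\\
&\text{subject to}\ \ &&x(k+1)=Ax(k)+Bu(k),\quad\|u(k)\|_\infty\leq\alpha^k
\quad(k=0,1,\ldots),\\
&&&x(0)=\xi,\quad x(k)\to0\ \ (k\to\infty).
\end{alignat*}
This is the problem $P$ of \cite{OIN26}, except that $A$ may have eigenvalues on the
unit circle. For $\alpha=1$ it is the unweighted minimum-fuel problem.
We call an input {\em feasible} if it satisfies the constraints and its cost $J(u)$ is finite.
The infimum of the cost is denoted by $V(\xi)$, and
$\xi$ is {\em admissible} if $V(\xi)<\infty$.

An input of finite cost tends to zero, and so does the stable part of the state under it.
We therefore delete the stable part and assume that the remaining dimension $n$ is positive.
In suitable coordinates,
\[
A=\begin{pmatrix}A_\rmc&O\\O&A_\rma\end{pmatrix},\quad
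B=\begin{pmatrix}B_\rmc\\B_\rma\end{pmatrix},\quad x=(x_\rmc,x_\rma),
\]
where the eigenvalues of $A_\rmc$ are on the unit circle and those of $A_\rma$ are outside it.
The two blocks are called the {\em center part} and the {\em anti-stable part}.
Either of their dimensions $n_\rmc$, $n_\rma$ may be zero;
the case treated in \cite{OIN26} is $n_\rmc=0$.
The pair $(A,B)$ is now controllable.

Since $A^kx\to0$ only for $x=0$, an input of finite support that obeys the bounds is
feasible if and only if
\begin{equation}
\xi+\sum_kA^{-k-1}Bu(k)=0.
\label{eq:steer}
\end{equation}
We call the vectors $\pm A^{-k-1}b_i$ $(i=1,\ldots,m)$ the {\em atoms} of time $k\geq0$.
Let $D_N$ be the convex hull of the atoms of times $k<N$ and let $D=\bigcup_ND_N$.
By controllability, $D_n$ is a neighborhood of the origin.

Finally, fix $c_0,c_1>0$ and $0<\rho<1$ such that
\begin{equation}
\|A_\rma^{-k-1}B_\rma\|_1\leq c_0\rho^k\quad(k=0,1,\ldots)
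\label{eq:decay}
\end{equation}
and such that each $e\in\Rset^n$ has an input $\varDelta_e$ supported in $[0,n)$ with
\begin{equation}
\sum_kA^{-k-1}B\varDelta_e(k)=e,\qquad J(\varDelta_e)\leq c_1\|e\|_1.
\label{eq:correct}
\end{equation}

\section{Finite-Horizon Subproblems}
\label{sec:finite}
The first subproblem is the linear program
\begin{alignat*}{2}
F(N):\ \ &\text{minimize}\ \ &&\sum_{k=0}^{N-1}\|u(k)\|_1\\
&\text{subject to}\ \ &&x(k+1)=Ax(k)+Bu(k),\quad\|u(k)\|_\infty\leq\alpha^k
\quad(0\leq k<N),\\
&&&x(0)=\xi,\quad x(N)=0.
\end{alignat*}
Its value $V_N(\xi)\in[0,\infty]$ is nonincreasing in $N$.
We identify an input with its extension by zeros and say that the horizon length $N$ is
{\em exact} for $\xi$ if $V_N(\xi)=V(\xi)<\infty$.
This means that $F(N)$ has an optimal input and that each of its optimal inputs
is optimal in $P$, which is the conclusion of \cite[Theorem~1]{OIN26}.
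An input of cost at most one obeys the bounds automatically. Hence \eqref{eq:steer} gives
\begin{equation}
V_N(\xi)\leq t\iff\xi\in tD_N\qquad(0\leq t\leq1).
\label{eq:gauge}
\end{equation}

The second subproblem lets the center part remain nonzero at a price. Define
\[
Q=\{p\in\Rset^{n_\rmc}:\|p^\rmT A_\rmc^{-k-1}B_\rmc\|_\infty\leq1
\text{ for all }k\geq0\},\qquad
\gamma(y)=\max_{p\in Q}p^\rmT y.
\]
The set $Q$ is symmetric and, by controllability, compact. Thus $\gamma$ is a seminorm.
Let $G(N)$ be the convex problem obtained from $F(N)$ by
adding $\gamma(x_\rmc(N))$ to the objective function and
relaxing $x(N)=0$ to $x_\rma(N)=0$.
Its value is denoted by $U_N(\xi)$.
For $n_\rmc=0$, both $F(N)$ and $G(N)$ are the subproblem of \cite{OIN26}.
The meaning of $\gamma$ is as follows.

\begin{lem}
\label{lem:gamma}
For every $y\in\Rset^{n_\rmc}$ we have $\gamma(A_\rmc y)=\gamma(y)$.
Every input that steers $(y,0)$ to the origin in finite time costs at least $\gamma(y)$.
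For every $\epsilon>0$, one such input has $\|u(k)\|_\infty\leq1$ for all $k$ and
costs at most $\gamma(y)+\epsilon$.
\end{lem}

\pf See Appendix~\ref{pf:gamma}. \qed

The next lemma extends \cite[Lemma~3]{OIN26} to all plants.
A different proof is needed because, with a Jordan block on the unit circle,
the atoms are unbounded and $x(k)\to0$ does not directly give \eqref{eq:steer}.

\begin{lem}
\label{lem:finite}
For every feasible input $u$ of $P$ there is a feasible input $\ol{u}$ of finite support
with $J(\ol{u})\leq J(u)$. In particular, $V(\xi)=\inf_NV_N(\xi)$.
\end{lem}

\pf See Appendix~\ref{pf:finite}. \qed

These two lemmas imply
\begin{equation}
V((y,0))=\gamma(y),\qquad V(\xi)\leq U_N(\xi)\leq V_N(\xi).
\label{eq:order}
\end{equation}

If $D=D_L$ for some $L$, the support of an input can be shortened to an explicit length.
For a cost bound $\ol{V}\geq1$, define the {\em zero-input time} by
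\begin{equation}
K(\ol{V})=\begin{cases}
L\lceil\ol{V}\rceil&\text{if }\alpha=1,\\
L+\lceil\log_\alpha\ol{V}\rceil&\text{if }\alpha>1.
\end{cases}
\label{eq:K}
\end{equation}

\begin{lem}
\label{lem:short}
Suppose $D=D_L$ and $\ol{V}\geq1$.
If $V_N(\xi)\leq\ol{V}$, then $F(N)$ has an optimal input
that vanishes for $k\geq K(\ol{V})$.
\end{lem}

\pf See Appendix~\ref{pf:short}. \qed

\section{Solution of the Infinite-Horizon Problem}
\label{sec:solution}
We begin with what holds for every stabilizable plant.

\begin{thm}
\label{thm:general}
Let $\xi$ be admissible.
\begin{enumerate}[(a)]
\item The problem $P$ has an optimal input if and only if some horizon length is exact for $\xi$.
\item Whether or not $P$ has an optimal input, $U_N(\xi)=V(\xi)$ for all sufficiently large $N$.
\item Let $V(\xi)<\ol{V}$ and $N\geq N_0=n\lceil2\ol{V}\rceil$.
If $\epsilon_N=c_0c_1\ol{V}\rho^{N-N_0}$ is at most $1/2$, then
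$0\leq U_N(\xi)-V(\xi)\leq\epsilon_N$.
\end{enumerate}
\end{thm}

\pf
(a) Apply Lemma~\ref{lem:finite} to an optimal input. The converse is clear.

(b) Take feasible inputs $u^{(j)}$ of finite support with $J(u^{(j)})\to V(\xi)$.
After passing to a subsequence, they converge at each time to an input $u$,
which obeys the bounds and has $J(u)\leq V(\xi)$.
The number $\|u^{(j)}(k)\|_1-\|u^{(j)}(k)-u(k)\|_1$ is bounded in modulus by $\|u(k)\|_1$
and converges to it. Dominated convergence gives
\[
J(u^{(j)}-u)\to V(\xi)-J(u).
\]
Let $Z=\{(y,0):\gamma(y)=0\}$ and give $\Rset^n/Z$ the norm $\gamma(x_\rmc)+\|x_\rma\|_1$.
The center part of each atom has $\gamma\leq1$, so the atoms are bounded in this space.
There we can define
\[
\zeta=\xi+\sum_{k=0}^\infty A^{-k-1}Bu(k)
=\sum_{k=0}^\infty A^{-k-1}B\bigl(u(k)-u^{(j)}(k)\bigr).
\]
Letting $j\to\infty$, we get $\gamma(\zeta_\rmc)\leq V(\xi)-J(u)$ and,
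by \eqref{eq:decay} and dominated convergence, $\zeta_\rma=0$.

Choose $s$ with $\tau=\sum_{k\geq s}\|u(k)\|_1\leq1$.
The part $k\geq s$ of the first series is $\tau$ times a countable convex combination of
atoms of times $k\geq s$.
In finite dimension, a convergent countable convex combination of points is also a finite
convex combination of them \cite{CoW72}.
Hence the tail of $u$ can be replaced by one of finite support and of cost at most $\tau$
without changing $\zeta$. The bounds still hold because $\tau\leq1$.
For any $N$ beyond its support, the new input gives $x_\rma(N)=0$ and,
by Lemma~\ref{lem:gamma}, $\gamma(x_\rmc(N))=\gamma(\zeta_\rmc)$.
Thus $U_N(\xi)\leq J(u)+\gamma(\zeta_\rmc)\leq V(\xi)$, and \eqref{eq:order} gives equality.

(c) Let $u$ be feasible, of finite support, and with $J(u)<\ol{V}$.
Divide $[0,N_0)$ into intervals of length $n$.
On one of them, say $[t,t+n)$, the cost of $u$ is less than $1/2$.
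Put $e=(0,\sum_{k\geq N}A_\rma^{t-k-1}B_\rma u(k))$.
By \eqref{eq:decay} and \eqref{eq:correct}, $J(\varDelta_e)\leq\epsilon_N\leq1/2$.
Truncate $u$ at time $N$ and add $\varDelta_e(k-t)$ on $[t,t+n)$.
The result obeys the bounds and gives
\[
A^{-N}x(N)=\Bigl(-\sum_{k\geq N}A_\rmc^{-k-1}B_\rmc u(k),\ 0\Bigr).
\]
Hence $x_\rma(N)=0$ and $\gamma(x_\rmc(N))\leq\sum_{k\geq N}\|u(k)\|_1$, so that
$U_N(\xi)\leq J(u)+\epsilon_N$. Take the infimum over $u$ and use \eqref{eq:order}.
\qed

We next ask for which plants $F(N)$ works for all admissible states.
The first condition is the following.
\begin{itemize}
\item[(C1)] $A_\rmc^q=I$ for some positive integer $q$.
\end{itemize}
Under (C1), the center parts of the atoms form a finite set.
Its convex hull $\varPi$ is a polytope and, by the bipolar theorem, is the unit ball of $\gamma$.
For a nonempty face $\varPhi$ of $\varPi$, including $\varPi$ itself, put
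\[
S(\varPhi)=\{z\in\Rset^{n_\rma}:(w,z)\text{ is an atom for some }w\in\varPhi\}.
\]
The other two conditions are these.
\begin{itemize}
\item[(C2)] $0\in\conv S(\{v\})$ for every vertex $v$ of $\varPi$.
\item[(C3)] $\cone S(\varPhi)$ is finitely generated for every nonempty face $\varPhi$ of $\varPi$.
\end{itemize}
A convex combination of atoms whose center part is a vertex $v$ uses only atoms
with center part $v$. Therefore, under (C1),
\begin{equation}
\text{(C2)}\iff\varPi\times\{0\}\subset D\iff
\varPi\times\{0\}\subset D_L\text{ for some }L.
\label{eq:C2}
\end{equation}
In words, (C2) says that the center part can be steered at the least possible cost
without leaving anything in the anti-stable part.

\begin{thm}
\label{thm:pointwise}
The following are equivalent.
\begin{enumerate}[(a)]
\item The problem $P$ has an optimal input for every admissible $\xi$.
\item Every admissible $\xi$ has an exact horizon length.
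\item The conditions {\rm(C1)} and {\rm(C2)} hold.
\end{enumerate}
\end{thm}

\pf
Theorem~\ref{thm:general}(a) shows that (a) and (b) are equivalent.

Assume (b). By \eqref{eq:order}, each state $(y,0)$ is admissible with value $\gamma(y)$.
By \eqref{eq:gauge}, $\gamma(y)\leq1$ implies $(y,0)\in\gamma(y)D$.
Hence $\gamma$ is a norm, and its unit ball is the convex hull of the center parts of
the atoms. This ball therefore has at most countably many extreme points.
By Lemma~\ref{lem:gamma}, the closure of $\{A_\rmc^k:k\in\Zset\}$ is a compact group of
isometries of $\gamma$. The orbit of an extreme point under this group consists of extreme
points, so it is compact and countable.
By Baire's theorem it has an isolated point.
Since the group acts transitively on the orbit, all its points are isolated, and it is finite.
The extreme points span $\Rset^{n_\rmc}$, so a positive power of $A_\rmc$ fixes a basis.
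This proves (C1), and (C2) follows from \eqref{eq:C2}.

Assume (c) and take $L$ as in \eqref{eq:C2}.
Given $y$, choose a positive integer $R\geq\gamma(y)$.
For $j=0,\ldots,R-1$ we have $-(A_\rmc^{jL}y/R,0)\in(\gamma(y)/R)D_L$.
Thus some input supported in $[jL,(j+1)L)$, of cost at most $\gamma(y)/R\leq1$,
satisfies $\sum_kA^{-k-1}Bu(k)=-(y/R,0)$.
The sum of these $R$ inputs has $\|u(k)\|_\infty\leq1$ and steers $(y,0)$ to the origin
at cost at most $\gamma(y)$.
Now take $N$ as in Theorem~\ref{thm:general}(b) and an optimal input of $G(N)$.
Appending the input just constructed for $y=x_\rmc(N)$ gives an optimal input of $P$.
\qed

In Theorem~\ref{thm:pointwise} the horizon length may be unbounded even near the origin;
see Example~\ref{exmpl:nonuniform}.
In contrast, the horizon length of \cite{OIN26} can be taken constant on $D_n$.
Our main result identifies the plants for which this is possible.

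\begin{thm}
\label{thm:main}
The following are equivalent.
\begin{enumerate}[(a)]
\item One horizon length is exact for all $\xi$ in some neighborhood of the origin.
\item $D=D_L$ for some $L$.
\item The conditions {\rm(C1)}, {\rm(C2)}, and {\rm(C3)} hold.
\end{enumerate}
Suppose they hold, and let $\ol{V}\geq1$, $V(\xi)\leq\ol{V}$, and $N\geq K(\ol{V})$
with $K$ given by \eqref{eq:K}.
Then $F(N)$ has an optimal input, and each of its optimal inputs, extended by zeros,
is optimal in $P$.
\end{thm}

\pf
Assume (b) and let $V(\xi)\leq\ol{V}$.
By Lemma~\ref{lem:finite}, $V_N(\xi)\leq\ol{V}+1$ for all large $N$.
Lemma~\ref{lem:short} gives $V_{K(\ol{V}+1)}(\xi)\leq V_N(\xi)$ for these $N$,
so $K(\ol{V}+1)$ is exact.
A second application of Lemma~\ref{lem:short} shows that $K(\ol{V})$ is exact.
This proves the last statement. It also proves (a), since $V\leq1$ on $D_n$.

Assume (a), with horizon length $L$, and let $a$ be an atom.
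For small $\epsilon>0$ we have $V_L(\epsilon a)=V(\epsilon a)\leq\epsilon$.
Then $a\in D_L$ by \eqref{eq:gauge}, which proves (b).

Assume (b) again. The last statement and Theorem~\ref{thm:pointwise} give (C1) and (C2).
The points of the polytope $D$ whose center part is in $\varPhi$ form a face of $D$,
and this face is the convex hull of the atoms in it.
Its projection $\conv S(\varPhi)$ is thus a polytope, which gives (C3).

Finally assume (c). Choose $L$ so that $\varPi\times\{0\}\subset D_L$ and each
$\cone S(\varPhi)$ is generated by those of its elements that come from atoms of times $k<L$
with center part in $\varPhi$.
Let $(w,z)$ be an atom and let $\varPhi$ be the face having $w$ in its relative interior.
By Carath\'eodory's theorem, $z=\sum_lt_lz_l$, where $t_l\geq0$, the $z_l$ are linearly
independent, and the $(w_l,z_l)$ are atoms of times $k<L$ with $w_l\in\varPhi$.
There are finitely many such independent families.
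Hence $\tau=\sum_lt_l\leq c\|z\|_1$ with $c$ independent of the atom. If $\tau<1$, then
\[
(w,z)=\sum_lt_l(w_l,z_l)+(1-\tau)(w',0),\qquad
w'=w+\frac{\sum_lt_l(w-w_l)}{1-\tau}.
\]
The point $w'$ is in the affine hull of $\varPhi$, so it is in $\varPhi$ when $\tau$ is small.
In that case $(w,z)\in D_L$.
Since $w$ takes finitely many values and $z\to0$ as the time of the atom increases,
all atoms of sufficiently large times are in $D_L$. Increasing $L$ gives (b).
\qed

\begin{rem}
If $n_\rmc=0$, then $\varPi$ is a point and $S(\varPi)$ is a symmetric spanning set.
All three conditions hold, and we recover \cite[Theorem~1]{OIN26} with a different
zero-input time. If $n_\rma=0$, they reduce to (C1).
The plant $A=B=1$, used in \cite[Section~6]{OIN26} to motivate $\alpha>1$, is thus covered.
Some of its optimal inputs act arbitrarily late, as observed there,
but this does not prevent $F(N)$ from solving $P$.
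\fin
\end{rem}

\section{Verification of the Conditions}
\label{sec:test}
The equality $D=D_L$ holds if and only if $A^{-L-1}b_i\in D_L$ for all $i$,
because the latter implies $A^{-1}D_L\subset D_L$.
Thus $L$ can be found by linear programming when it exists,
as in the computation of a maximal output admissible set \cite{GiT91}.
This search does not stop when no $L$ exists.
We give tests that always stop. They presuppose exact spectral data of $A$,
including which eigenvalues have arguments that are rational multiples of $\pi$.

The condition (C1) is read from the Jordan form.
For an invertible matrix $M$ and a finite set $X$ of vectors, write
$\orb(M,X)=\{M^kc:k\geq0,\ c\in X\}$.
Under (C1) we have $S(\varPhi)=\orb(M,X)$, where $M=A_\rma^{-q}$ and
$X$ comes from the atoms of times $k<q$ with center part in $\varPhi$.
Replacing $q$ by a multiple, we may assume that
\begin{equation}
\text{if $\mu$ is an eigenvalue of $M$ and $\mu/|\mu|$ is a root of unity, then $\mu>0$.}
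\label{eq:normal}
\end{equation}

For (C2), use the following {\em elimination}.
Let $W$ be the span of $\orb(M,X)$.
Look for a nonzero linear functional $\ell$ on $W$ such that $\ell\geq0$ on $X$ and
$\ell M=\mu\ell$ for some $\mu>0$. This takes one linear program for each positive eigenvalue.
If $\ell$ is found, delete from $X$ all $c$ with $\ell(c)>0$, update $W$, and repeat.
Stop when $X$ is empty or no $\ell$ is found.

\begin{lem}
\label{lem:test}
Let $M$ be invertible, let $X$ be finite and nonempty, and put $C=\cone\orb(M,X)$.
\begin{enumerate}[(a)]
\item The elimination stops after at most $|X|$ rounds of deletion.
We have $0\in\conv\orb(M,X)$ if and only if it stops with a nonempty set.
In that case the final subspace $W$ is contained in $C$.
\item Suppose \eqref{eq:normal} holds and $0\notin\conv\orb(M,X)$.
Then $C$ is finitely generated if and only if every $c\in X$ has these properties:
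\begin{enumerate}[(i)]
\item on the span of $\orb(M,\{c\})$, every eigenvalue of $M$ of largest modulus is positive,
so that $M^kc/\|M^kc\|_1$ converges to an eigenvector $e_c$;
\item $0\in\conv\orb(M,X\cup\{-e_c\})$;
\item the image of $C$ modulo the line $\Rset e_c$ is finitely generated.
\end{enumerate}
\end{enumerate}
\end{lem}

\pf See Appendix~\ref{pf:test}. \qed

This decides (C3) by recursion on the dimension.
Discard the zero vector from $X$. If nothing remains, $C$ is finitely generated.
Otherwise run the elimination. If it stops with a nonempty set, then $C$ contains the
nonzero invariant subspace $W$, and $C$ is finitely generated exactly when its image
modulo $W$ is. If it stops with the empty set, use (b).
Each image is a cone of the same form in a lower dimension, and \eqref{eq:normal} is inherited.

For one input, the answer depends only on the Jordan form.

\begin{cor}
\label{cor:single}
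Let $m=1$ and $n_\rmc\geq1$. The statements in Theorems~\ref{thm:pointwise} and
\ref{thm:main} are all equivalent to the following:
$A_\rmc^r=\sigma I$ for some $r\geq1$ and $\sigma\in\{1,-1\}$ and, for the least such $r$,
no eigenvalue $\lambda$ of $A_\rma$ makes $\sigma\lambda^r$ a positive real number.
\end{cor}

\pf
The existence of $r$ is equivalent to (C1), which we now assume.
The group generated by $A_\rmc$ and $-I$ permutes the center parts of the atoms
transitively, so all of them are vertices of $\varPi$.
Since $B_\rmc$ is a cyclic vector, $A_\rmc^jB_\rmc=\pm B_\rmc$ holds exactly when
$A_\rmc^j=\pm I$, that is, when $r$ divides $j$.
Thus $S(\{v\})=\orb(M,\{c\})$ with $M=\sigma A_\rma^{-r}$ and
$c=\pm A_\rma^{-k-1}B_\rma$ for some $k<r$.
By controllability no left eigenvector of $A_\rma$ annihilates $c$.
Hence the eigenvalues of $M$ on the span of $S(\{v\})$ are all the numbers
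$\sigma\lambda^{-r}$.
The elimination deletes $c$ if and only if one of them is positive.
If one is, (C2) fails. If none is, Lemma~\ref{lem:test}(a) gives (C2) and shows that each
$\cone S(\{v\})$ is a subspace. Each $\cone S(\varPhi)$ is then a sum of subspaces,
and (C3) holds.
\qed

\section{Shortest Horizon Length}
\label{sec:length}
Under (C1)--(C3), let $K^*(\ol{V})$ be the least horizon length that is exact for all
$\xi$ with $V(\xi)\leq\ol{V}$. We compare it with \eqref{eq:K}.

Two integers are needed. Choose $d\geq1$ so that any quotient of two eigenvalues
of $A$ that is a root of unity has $d$th power one.
For $\eta\in\Rset^n$, consider the $md$ sequences
\begin{equation}
\bigl(\eta^\rmT A^{r+ld}b_i\bigr)_{l\in\Zset}\qquad(0\leq r<d,\ 1\leq i\leq m).
\label{eq:seq}
\end{equation}
Let $\kappa$ be the minimum, over $\eta\neq0$, of the number of these sequences that are
not identically zero.
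When $d=1$, it is the least number of actuators whose removal destroys controllability.
For $\eta\neq0$, any $n$ consecutive values of $j$ include one with $\eta^\rmT A^jB\neq0$.
Hence $1/m\leq d/\kappa\leq n$.

\begin{thm}
\label{thm:sharp}
Assume {\rm(C1)--(C3)} and let $\ol{V}\geq1$.
\begin{enumerate}[(a)]
\item If $\alpha>1$, then $K^*(\ol{V})=\log_\alpha\ol{V}+O(1)$ as $\ol{V}\to\infty$.
\item If $\alpha=1$, then $\ol{V}/m\leq K^*(\ol{V})\leq L\lceil\ol{V}\rceil$.
\item If $\alpha=1$ and $n_\rmc=0$, then $K^*(\ol{V})/\ol{V}\to d/\kappa$ as $\ol{V}\to\infty$.
\end{enumerate}
\end{thm}

\pf
(a), (b) The upper bounds are in Theorem~\ref{thm:main}.
A state with $V(\xi)=\ol{V}$ gives $\ol{V}\leq m\sum_{k<K^*(\ol{V})}\alpha^k$,
and the lower bounds follow. It remains to find such a state.
For $n_\rmc\geq1$, use \eqref{eq:order} and the fact that $\gamma$ is a norm.
For $n_\rmc=0$ and $p\neq0$, define
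\[
u^p_i(k)=\begin{cases}
-\alpha^k\sgn(p^\rmT A^{-k-1}b_i)&\text{if }|p^\rmT A^{-k-1}b_i|>1,\\
0&\text{otherwise.}\end{cases}
\]
This input has finite support. Let $\xi^p$ be the state it steers to the origin.
Every feasible input $u$ of finite support for $\xi^p$ satisfies
\[
J(u)=p^\rmT\xi^p+\sum_{k,i}\bigl[|u_i(k)|+p^\rmT A^{-k-1}b_iu_i(k)\bigr],
\]
and $u^p$ minimizes each bracket. So $u^p$ is optimal by Lemma~\ref{lem:finite}.
It is the only optimal input of finite support if no $|p^\rmT A^{-k-1}b_i|$ equals one.
Infinitely many of these numbers are nonzero, so scaling $p$ makes $V(\xi^p)\geq\ol{V}$.
On the segment from $0$ to $\xi^p$ we have $V\leq V(\xi^p)$.
There $V$ equals a single $V_N$, which is continuous as the value of a linear program.
Hence $V$ takes the value $\ol{V}$.

(c) For the lower bound, take $\eta$ attaining $\kappa$.
Scale it so that $u^\eta\neq0$ and no term in \eqref{eq:seq} has modulus one.
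Let $k_0$ be the last time with $u^\eta(k_0)\neq0$.
For $p^\rmT=\eta^\rmT A^{ld}$ with $l\geq0$, the last nonzero value of $u^p$ is at time $k_0+ld$.
At most $\kappa$ components of $u^p$ are nonzero in any $d$ consecutive times,
so $J(u^p)\leq\kappa(l+k_0+1)$.
Take $l=\lfloor\ol{V}/\kappa\rfloor-k_0-1$. The uniqueness of $u^p$ gives
$K^*(\ol{V})>ld=(d/\kappa)\ol{V}-O(1)$.

For the upper bound we use Schmidt's theorem \cite{Sch99}:
if no quotient of distinct characteristic roots of a nonzero complex linear recurrence
sequence is a root of unity, then the number of its zeros is bounded in terms of its order only.
By the choice of $d$, each nonzero sequence in \eqref{eq:seq} thus has at most $\nu$ zeros,
where $\nu$ depends only on $n$. Fix an integer $T>\nu$.
For $\eta\neq0$, at least $\kappa(T-\nu)$ of the numbers
\[
|\eta^\rmT A^{-j-1}b_i|\qquad(0\leq j<Td,\ 1\leq i\leq m)
\]
are nonzero. The $\kappa(T-\nu)$th largest of them is continuous and positively homogeneous
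in $\eta$. It is therefore at least $g\|\eta\|_\infty$ for some $g>0$.
Choose $j_0\geq0$ with $c_0\rho^{j_0}<g$.

Let $0<V(\xi)\leq\ol{V}$, let $N$ be exact, and let $u$ be optimal in $F(N)$,
with its last nonzero value at time $k^*$.
Linear programming duality gives $p$ such that $u_i(k)$ minimizes
$|v|+p^\rmT A^{-k-1}b_iv$ over $|v|\leq1$ for all $k<N$ and all $i$.
In particular $\|p^\rmT A^{-k^*-1}B\|_\infty\geq1$.
Consider an interval $[t,t+Td)\subset[0,k^*-j_0)$ and put $\eta^\rmT=p^\rmT A^{-t}$.
By \eqref{eq:decay}, $1\leq c_0\rho^{k^*-t}\|\eta\|_\infty<g\|\eta\|_\infty$.
So at least $\kappa(T-\nu)$ pairs $(k,i)$ with $k$ in this interval have
$|p^\rmT A^{-k-1}b_i|>1$ and hence $|u_i(k)|=1$. Summing over disjoint intervals gives
\[
\ol{V}\geq\kappa(T-\nu)\Bigl\lfloor\frac{k^*-j_0}{Td}\Bigr\rfloor.
\]
Since $k^*+1$ is exact for $\xi$, we obtain
$\limsup K^*(\ol{V})/\ol{V}\leq Td/(\kappa(T-\nu))$. Let $T\to\infty$.
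\qed

For almost every pair $(A,B)$, one can take $d=1$ and each actuator alone controls the plant.
Then $K^*(\ol{V})\sim\ol{V}/m$ in (c), and the horizon length of \cite{OIN26} is
asymptotically at least $mn_\rma$ times the shortest one.
For $\alpha>1$, \eqref{eq:K} replaces its linear growth by logarithmic growth.
For small $\ol{V}$, either estimate may be the better one.

\section{Receding-Horizon Implementation}
\label{sec:receding}
With eigenvalues on the unit circle, a receding-horizon controller may postpone its action
forever \cite[Section~6]{OIN26}. A tie-breaking rule prevents this.
At time $k$, minimize $\sum_{j=k}^{k+N-1}\|u(j)\|_1$ from the current state subject to
$\|u(j)\|_\infty\leq\alpha^j$ and $x(k+N)=0$.
Among the minimizers, select one that becomes permanently zero earliest,
and apply its first value.
Such a minimizer is found by shortening the horizon as long as the value stays the same.

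\begin{thm}
\label{thm:receding}
Assume {\rm(C1)--(C3)}, $\ol{V}\geq1$, $V(\xi)\leq\ol{V}$, and $N\geq K(\ol{V})$.
Then the applied input is optimal in $P$ and vanishes for $k\geq K(\ol{V})$.
\end{thm}

\pf
We claim that, at each time, the past inputs followed by the selected plan form an optimal
input of $P$ that vanishes from $K(\ol{V})$ on.
At time zero this follows from Theorem~\ref{thm:main}.
Suppose it holds at time $k$. The rest of the current plan is feasible at time $k+1$.
Any plan feasible at that time completes the past inputs to a feasible input of $P$.
Hence the rest of the current plan is a minimizer, and every minimizer completes the past
inputs to an optimal input. The selected one stops no later than the current one.
This proves the claim, and the theorem follows.
\qed

\section{Examples}
\label{sec:examples}
In all the examples, $\alpha=1$.

\begin{exmpl}
Let $A=\diag(1,\lambda)$ and $B=(1,1)$.
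For $\lambda=-2$, the first atoms are, up to sign, $(1,-1/2)$, $(1,1/4)$, and $(1,-1/8)$.
The third is the midpoint of the first two, so $L=2$.
Every $N\geq2\lceil\ol{V}\rceil$ is exact when $V(\xi)\leq\ol{V}$.
For $\lambda=2$, the condition of Corollary~\ref{cor:single} fails.
Indeed $V((1,0))=1$, but $(1,0)\notin D$, so this state has no optimal input.
\fin
\end{exmpl}

\begin{exmpl}
\label{exmpl:nonuniform}
Let $A=\diag(1,2,4)$, $b_1=(1,0,0)$, and $b_2=(1,1,1)$.
Here $\varPi=[-1,1]$, and $S(\{1\})$ consists of the origin and the points
$(2^{-k},4^{-k})$, $k\geq1$. Thus (C1) and (C2) hold, while (C3) fails.
These points lie on a parabola, so none is a convex combination of the others.
Hence, for $0<\epsilon\leq1$, the state $\epsilon(1,2^{-k},4^{-k})$ has value $\epsilon$
but needs the horizon length $k$.
The same is true with $G(N)$, because the first actuator can cancel the terminal center
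part at time zero at the same cost.
So the horizon length in Theorem~\ref{thm:general}(b) cannot in general be bounded by
the cost alone.
\fin
\end{exmpl}

\begin{exmpl}
Consider the spacecraft of \cite[Example~2]{OIN26}, which was treated there with $\alpha=1.05$:
\[
\ddot a=3\omega^2a+2\omega\dot b+u_a,\qquad\ddot b=-2\omega\dot a+u_b.
\]
We take $\omega=0.0011$ and the zero-order hold with period one.
In the coordinates $s=\dot b+2\omega a$, $z=\dot a+\rmi(3\omega a+2\dot b)$, and
$\beta=b-2\dot a/\omega$,
\[
\dot s=u_b,\qquad\dot z=-\rmi\omega z+u_a+2\rmi u_b,\qquad\dot\beta=-3s-2u_a/\omega.
\]
The $(s,z)$-parts of the atoms are $\pm(0,\chi e^{\rmi\theta_k})$ and
$\pm(1,2\rmi\chi e^{\rmi\theta_k})$, where $\chi=2\sin(\omega/2)/\omega$ and
$\theta_k=\omega(k+1/2)$.
Their $\beta$-parts are unbounded, so the elements of $Q$ have no $\beta$-component.
The angles $\theta_k$ are dense modulo $2\pi$, and \eqref{eq:order} gives
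\[
V=\gamma=\max\{|s|,\ |z|/(2\chi)\}.
\]
Lower bounds of this form are familiar in astrodynamics \cite{ChD18}.

The initial state $(a,b,\dot a,\dot b)=(100,100,0,0)$ used in \cite{OIN26} has
$s=200\omega$, $z=300\omega\rmi$, and $\beta=100$. Hence $V=200\omega=0.22$.
This value is not attained.
Otherwise Theorem~\ref{thm:general}(a) would give an optimal input of finite support,
and the equation for $s$ would force $u_a=0$ and $u_b\leq0$.
For the probability density $f=-u_b/(200\omega)$ on $t\geq0$,
the equations for $\beta$ and $z$ would give
$\int\omega tf\,\rmd t=1/6$ and $\int(1-\cos\omega t)f\,\rmd t=1/4$.
This contradicts $1-\cos\theta\leq\theta$ for $\theta\geq0$.
\fin
\end{exmpl}

\section{Conclusion}
For a stabilizable plant, the subproblem $F(N)$ with large $N$ solves the infinite-horizon
sparse control problem whenever that problem has a solution.
It does so for all admissible states exactly under (C1) and (C2), and with a horizon length
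fixed by a cost bound exactly under (C1)--(C3).
For the remaining plants, $G(N)$ still gives the infimum for each admissible state,
although it need not be a linear program.

Two questions are left open. One is the leading constant of $K^*$ when $\alpha=1$ and
$n_\rmc\geq1$. The other is how to decide whether a given state has an optimal input
when (C1) or (C2) fails.

\appendix
\section{Proof of Lemma~\ref{lem:gamma}}
\label{pf:gamma}
The map $H=(A_\rmc^{-1})^\rmT$ sends the compact set $Q$ into itself.
On the span of $Q$ its powers are bounded and its eigenvalues have modulus one,
so it is diagonalizable there.
Hence $H^{k_j}\to I$ on this span for some $k_j\to\infty$.
Then $H^{-1}=\lim H^{k_j-1}$ also sends $Q$ into itself.
Thus $HQ=Q$, which gives $\gamma(A_\rmc y)=\gamma(y)$.

The lower bound on the cost follows by applying $\gamma$ to the center part of
\eqref{eq:steer}.

Let $D_\rmc$ be the convex hull of the center parts of the atoms.
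It is a neighborhood of the origin and its closure is $\{\gamma\leq1\}$ by the bipolar
theorem. Hence it contains $\{\gamma<1\}$.
Fix $t>\gamma(y)$ and an integer $R\geq t$.
For any $j\geq0$ we have $-A_\rmc^jy/R\in(t/R)D_\rmc$.
So there is an input with finite support in $[j,\infty)$ and cost at most $t/R\leq1$ such that
$\sum_kA_\rmc^{-k-1}B_\rmc u(k)=-y/R$.
Choose $R$ such inputs successively, with disjoint supports after a time $s\geq n$.
Their sum $u$ satisfies $J(u)\leq t$ and
\[
\sum_kA^{-k-1}Bu(k)=(-y,z),\qquad\|z\|_1\leq c_0t\rho^s.
\]
The input $u+\varDelta_{(0,-z)}$ steers $(y,0)$ to the origin at cost at most
$t+c_0c_1t\rho^s$. For large $s$ all its components have modulus at most one.
Taking $t$ close to $\gamma(y)$ and $s$ large completes the proof.

\section{Proof of Lemma~\ref{lem:finite}}
\label{pf:finite}
We first prove a statement on nonnegative inputs.

\begin{lem}
\label{lem:cone}
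Let $M$ be an invertible real matrix of spectral radius at most one and let
$X=\{g_1,\ldots,g_r\}$. Suppose that the sequences $w_j(k)\geq0$ are summable,
that $z(k)\to0$, and that
\begin{equation}
z(k)=Mz(k+1)+\sum_{j=1}^rw_j(k)g_j\qquad(k=0,1,\ldots).
\label{eq:rec}
\end{equation}
Then every $z(k)$ lies in the closure $\ol{C}$ of $\cone\orb(M,X)$.
\end{lem}

\pf
The subspace $\ol{C}\cap(-\ol{C})$ is invariant under $M$.
Passing to the quotient, we may assume that $\ol{C}$ contains no line.
Then some linear functional $\ell$ satisfies $\ell(y)\geq\|y\|_1$ on $\ol{C}$. Expand
\[
0\leq\ell(M^kg_j)=\sum_\lambda\pi_{j,\lambda}(k)\lambda^k
\]
with polynomials $\pi_{j,\lambda}$, and put $\pi_j=\pi_{j,1}$.
Thus $\pi_j(k)=\ell(M^kEg_j)$, where $E$ is the spectral projector of $M$ at $1$
(zero if $1$ is not an eigenvalue).

If $\pi_{j,\lambda}=0$ for all $|\lambda|=1$, put $s_j=0$.
Otherwise let $s_j$ be the largest degree of these polynomials.
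In the latter case, the coefficient of $k^{s_j}$ in $\pi_{j,\lambda}$, $|\lambda|=1$, is the
Ces\`aro limit of $\lambda^{-k}k^{-s_j}\ell(M^kg_j)$.
By nonnegativity, its modulus is at most the coefficient for $\lambda=1$.
So $\pi_j$ then has degree $s_j$ and a positive leading coefficient.
In both cases $\|M^kg_j\|_1=O((1+k)^{s_j})$.

Let $\delta$ denote the forward difference.
Choose $h\geq0$ so that $\delta^i\pi_j(k)\geq0$ for all $i\geq0$, all $j$, and all $k\geq h$.
Put $y_i(k)=\ell((M-I)^iM^hEz(k))$. By \eqref{eq:rec},
\[
y_i(k)=y_i(k+1)+y_{i+1}(k+1)+\sum_jw_j(k)\,\delta^i\pi_j(h).
\]
For large $i$, $y_i$ is identically zero.
If $y_{i+1}\geq0$, then $y_i$ is nonincreasing and tends to zero, so $y_i\geq0$.
Hence all $y_i$ are nonnegative, and
$\ell(M^{h+k}Ez(k))=\sum_i\binom{k}{i}y_i(k)\geq0$.
Iterating \eqref{eq:rec} and applying $\ell M^hE$ now gives
\[
\sum_{l<k}\sum_jw_j(l)\pi_j(h+l)=y_0(0)-\ell(M^{h+k}Ez(k))\leq y_0(0).
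\]
Therefore $\sum_lw_j(l)(1+l)^{s_j}<\infty$ for every $j$;
for $s_j=0$ this is the assumed summability.

It follows that $\tilde z(k)=\sum_{l\geq0}\sum_jw_j(k+l)M^lg_j$ converges absolutely,
lies in $\ol{C}$, and tends to zero as $k\to\infty$.
It also satisfies \eqref{eq:rec}, so $z(k)-\tilde z(k)=M^{-k}(z(0)-\tilde z(0))\to0$.
No eigenvalue of $M^{-1}$ is inside the unit circle. Hence $z=\tilde z$.
\qed

Now let $u$ be feasible. We add the remaining cost to the state by setting
\[
z(k)=\Bigl(x(k),\ \sum_{l\geq k}\|u(l)\|_1\Bigr),\qquad M=\diag(A^{-1},1).
\]
Let $g_1,\ldots,g_{2m}$ be the vectors $(-A^{-1}b_i,1)$ and $(A^{-1}b_i,1)$, and let their
weights $w_j(k)$ be the positive and negative parts of $u_i(k)$, respectively.
Then \eqref{eq:rec} holds and $z(k)\to0$.

The span of $\{M^kg_j:k\geq s,\ w_j(k)>0\}$ decreases with $s$, so it equals a fixed subspace
$W$ for all large $s$. If $W=\{0\}$, the input $u$ already has finite support.
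Suppose $W\neq\{0\}$.
By the Skolem--Mahler--Lech theorem \cite{Lec53}, the zero set of a linear recurrence
sequence over a field of characteristic zero is eventually periodic.
For each $j$, the set $\{k:M^kg_j\in W\}$ is a finite intersection of such zero sets.
Hence there are $s$ and $d\geq1$ such that the span above equals $W$,
$\tau=\sum_{k\geq s}\|u(k)\|_1\leq1$, and
\[
M^kg_j\in W\iff M^{k+d}g_j\in W\qquad(k\geq s,\ 1\leq j\leq2m).
\]
Let $X=\{M^kg_j\in W:s\leq k<s+d\}$ and $C=\cone\orb(M^d,X)$.
Then $C$ is generated by all $M^kg_j\in W$ with $k\geq s$, and it spans $W$.

The sequence $y(l)=M^sz(s+ld)$ tends to zero and satisfies
\[
y(l)=M^dy(l+1)+\sum_{i=0}^{d-1}\sum_jw_j(s+ld+i)M^{s+i}g_j.
\]
By the periodicity, only vectors in $X$ have a positive weight here.
Lemma~\ref{lem:cone}, applied to $M^d$ and $X$, gives $y(l)\in\ol{C}$ for all $l$.
Hence the last term of
\[
y(0)=\sum_{k=s}^{s+ld-1}\sum_jw_j(k)M^kg_j+M^{ld}y(l)
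\]
lies in $\ol{C}$. For large $l$, the double sum is a combination, with positive coefficients,
of elements of $C$ that span $W$. It is thus in the relative interior of $C$.
Adding an element of $\ol{C}$ keeps it there, so $y(0)\in C$.

We have obtained a finite sum $M^sz(s)=\sum_{k\geq s}\sum_j\ol{w}_j(k)M^kg_j$ with
$\ol{w}_j(k)\geq0$. Its last coordinate shows that the weights add up to $\tau$.
Put $\ol{u}(k)=u(k)$ for $k<s$. For $k\geq s$, let $\ol{u}_i(k)$ be the weight of
$(-A^{-1}b_i,1)$ minus that of $(A^{-1}b_i,1)$.
Then $J(\ol{u})\leq J(u)$, and the bounds hold because $\tau\leq1$.
The other coordinates read $A^{-s}x(s)=-\sum_{k\geq s}A^{-k-1}B\ol{u}(k)$,
which is \eqref{eq:steer} for $\ol{u}$.

\section{Proof of Lemma~\ref{lem:short}}
\label{pf:short}
Among the optimal inputs of $F(N)$, choose $u$ minimizing $\sum_kk\|u(k)\|_1$.
We may assume $u\neq0$. Let $k^*$ be the last time with $u(k^*)\neq0$, and choose $i$ with
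$\sigma=\sgn u_i(k^*)\neq0$.

We claim that each interval $[t,t+L)\subset[0,k^*)$ contains a time $k$ with
$\|u(k)\|_\infty=\alpha^k$. Suppose one does not.
The atom $\sigma A^{-k^*-1}b_i$ lies in $A^{-t}D=A^{-t}D_L$,
so it is a convex combination of atoms of times in $[t,t+L)$.
Decrease $|u_i(k^*)|$ by a small $\epsilon>0$, and add $\epsilon$ times the signed coefficients
of this combination to the input on $[t,t+L)$.
This preserves \eqref{eq:steer} and the bounds and does not increase $J$.
It changes $\sum_kk\|u(k)\|_1$ by at most $\epsilon(t+L-1-k^*)<0$, a contradiction.

If $\alpha=1$, the claim and $u(k^*)\neq0$ give $\lfloor k^*/L\rfloor<J(u)\leq\ol{V}$,
so $k^*<L\lceil\ol{V}\rceil$.
If $\alpha>1$, then either $k^*<L$, or the interval $[k^*-L,k^*)$ gives
$\alpha^{k^*-L}<\ol{V}$. In all cases $k^*<K(\ol{V})$.

\section{Proof of Lemma~\ref{lem:test}}
\label{pf:test}
(a) A functional with $\ell M=\mu\ell$ that vanishes on $X$ vanishes on $W$.
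So each round deletes at least one vector.
Since $\ell(M^kc)=\mu^k\ell(c)\geq0$ for $c\in X$, a convex combination equal to zero cannot
use $M^kc$ with $\ell(c)>0$.
Thus a round does not change whether zero is in the convex hull.
In particular, it is not if the final set is empty.

Suppose the final set $X'$ is nonempty, and put $C'=\cone\orb(M,X')$, which spans $W$.
The functionals on $W$ that are nonnegative on $C'$ form a closed cone containing no line,
and this cone is invariant under the invertible map $\ell\mapsto\ell M$.
If it were nonzero, Brouwer's theorem on a compact base would give an eigenvector in it with
a positive eigenvalue, and the elimination would continue.
So it is zero. Then the convex set $C'$ is dense in $W$ and hence equals $W$.
In particular $-c\in C'$ for $c\in X'$, which gives $0\in\conv\orb(M,X')$.

(b) Under (i), the vectors $M^ke_c$ are positive multiples of $e_c$.
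Since $0\notin\conv\orb(M,X)$, the property (ii) is then equivalent to $e_c\in C$.

Suppose (i)--(iii) hold, and let $C_N=\cone\{M^kc:k<N,\ c\in X\}$.
For large $N$ we have $e_c\in C_N$ and $C\subset C_N+\Rset e_c$ for all $c\in X$.
Describe $C_N$ by finitely many homogeneous linear inequalities.
Those active at $e_c$ hold on $C_N+\Rset e_c$, hence on $C$. The others hold near $e_c$.
Since $M^kc/\|M^kc\|_1\to e_c$, we get $M^kc\in C_N$ for all large $k$.
Thus $C$ is finitely generated.

Conversely, let $C$ be finitely generated.
It is then generated by finitely many vectors $g_l\in\orb(M,X)$.
Their convex hull misses the origin, so some functional $\ell$ satisfies
$\ell(y)\geq\|y\|_1$ on $C$.
Put $r(y)=\limsup_k\|M^ky\|_1^{1/k}$ and fix $c\in X$.
Then $\mu=r(c)$ is the spectral radius of $M$ on the span of $\orb(M,\{c\})$.
Let $\varGamma$ be the matrix whose columns are the $g_l$ with $r(g_l)\leq\mu$.
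If $y=\sum_lt_lg_l$ with $t_l\geq0$, then $\ell(M^ky)\geq t_l\|M^kg_l\|_1$ for each $l$.
So every $y\in C$ with $r(y)\leq\mu$ is a nonnegative combination of the columns of $\varGamma$.
In particular, $c$ is in the range of $\varGamma$, and
$M\varGamma=\varGamma H$ for some nonnegative matrix $H$.
The row vector $\ell\varGamma$ is positive and $\ell\varGamma H^k=\ell M^k\varGamma$,
so the spectral radius of $H$ is at most $\mu$.

Every eigenvalue of $M$ on the range of $\varGamma$ is an eigenvalue of $H$.
By Perron--Frobenius theory \cite[Chapter~2]{BeP94}, an eigenvalue of largest modulus of a
nonnegative matrix is its spectral radius times a root of unity.
Together with \eqref{eq:normal}, this gives (i).
Since $C$ is closed, $e_c\in C$, which gives (ii). The property (iii) is immediate.

\begin{thebibliography}{99}
\small
\bibitem{NQN16}
M.~Nagahara, D.~E.~Quevedo, and D.~Ne\v{s}i\'c,
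``Maximum hands-off control: A paradigm of control effort minimization,''
{\em IEEE Trans.\ Automat.\ Control}, vol.~61, pp.~735--747, 2016.

\bibitem{DaP87}
M.~A.~Dahleh and J.~B.~Pearson,
``$\ell^1$-optimal feedback controllers for MIMO discrete-time systems,''
{\em IEEE Trans.\ Automat.\ Control}, vol.~32, pp.~314--322, 1987.

\bibitem{KKR17}
D.~Kalise, K.~Kunisch, and Z.~Rao,
``Infinite horizon sparse optimal control,''
{\em J.~Optim.\ Theory Appl.}, vol.~172, pp.~481--517, 2017.

\bibitem{AgK24}
A.~Agrachev and B.~Kazandjian,
``Optimal control for linear systems with $L^1$-norm cost,'' arXiv:2404.07913, 2024.

\bibitem{OIN26}
Y.~Oishi, T.~Iwata, and M.~Nagahara,
``Infinite-horizon sparse optimal control: Solution through a finite-horizon subproblem
and its receding-horizon implementation,'' arXiv:2608.17464, 2026.

\bibitem{Vid91}
M.~Vidyasagar,
``Further results on the optimal rejection of persistent bounded disturbances,''
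{\em IEEE Trans.\ Automat.\ Control}, vol.~36, pp.~642--652, 1991.

\bibitem{BeC25}
M.-A.~Belabbas and X.~Chen,
``On infinite-horizon minimum energy control,'' arXiv:2502.17795, 2025.

\bibitem{GoO06}
E.~Goncharova and A.~Ovseevich,
``Limit shapes of reachable sets for linear control systems,''
in {\em Large-Scale Scientific Computing}, Springer, 2006.

\bibitem{IOSS22}
D.~N.~Ibragimov, A.~V.~Osokin, A.~N.~Sirotin, and K.~I.~Sypalo,
``On the properties of the limit controllability sets for a class of unstable linear systems
with discrete time and $l_1$-constraints'' (in Russian),
{\em Izv.\ Ross.\ Akad.\ Nauk, Teor.\ Sist.\ Upr.}, no.~4, pp.~3--21, 2022.

\bibitem{Bra72}
R.~F.~Brammer,
``Controllability in linear autonomous systems with positive controllers,''
{\em SIAM J.~Control}, vol.~10, pp.~339--353, 1972.

\bibitem{EvM77}
M.~E.~Evans and D.~N.~P.~Murthy,
``Controllability of discrete-time systems with positive controls,''
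{\em IEEE Trans.\ Automat.\ Control}, vol.~22, pp.~942--945, 1977.

\bibitem{Don23}
R.~Dong,
``Termination of linear loops under commutative updates,'' arXiv:2302.01003, 2023.

\bibitem{BeF06}
L.~Benvenuti and L.~Farina,
``The geometry of the reachability set for linear discrete-time systems with positive controls,''
{\em SIAM J.~Matrix Anal.\ Appl.}, vol.~28, pp.~306--325, 2006.

\bibitem{CoW72}
W.~D.~Cook and R.~J.~Webster,
``Carath\'eodory's theorem,'' {\em Canad.\ Math.\ Bull.}, vol.~15, p.~293, 1972.

\bibitem{GiT91}
E.~G.~Gilbert and K.~T.~Tan,
``Linear systems with state and control constraints: The theory and application of maximal
output admissible sets,''
{\em IEEE Trans.\ Automat.\ Control}, vol.~36, pp.~1008--1020, 1991.

\bibitem{Sch99}
W.~M.~Schmidt,
``The zero multiplicity of linear recurrence sequences,''
{\em Acta Math.}, vol.~182, pp.~243--282, 1999.

\bibitem{ChD18}
M.~Chernick and S.~D'Amico,
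``New closed-form solutions for optimal impulsive control of spacecraft relative motion,''
{\em J.~Guid.\ Control Dyn.}, vol.~41, pp.~301--319, 2018.

\bibitem{Lec53}
C.~Lech, ``A note on recurring series,'' {\em Ark.\ Mat.}, vol.~2, pp.~417--421, 1953.

\bibitem{BeP94}
A.~Berman and R.~J.~Plemmons,
{\em Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.
\end{thebibliography}

\end{document}
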